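\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{Hard thresholding with feedbacks under the null space property alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basis pursuit recovers all $t$-sparse signals in dimension $N$ exactly when the sensing matrix has the null space property of order $t$. The theory of hard thresholding rests on much stronger restricted isometry conditions. We prove that the null space property is enough. For every such matrix there is one rescaling of fewer than $t/4$ columns after which null space tuning with hard thresholding, with or without feedback, recovers every $s$-sparse signal from every starting point. The only requirement is that the number of retained indices lie between $Ls$ and $t/2$, where $L=\exp(O(\log^2(N/t)))$. Convergence is linear and stable under noise. A matching lower bound holds for all rescalings and all support sizes. For large fixed $N/t$, the sparsity that hard thresholding inherits from basis pursuit is therefore $N\exp(-\Theta(\log^2(N/t)))$. For highly undersampled systems, we also show that an efficiently computable preconditioner makes thresholding with growing supports $\ell_2/\ell_1$ instance optimal whenever any decoder is. The loss in sparsity is polylogarithmic if the number of measurements is within a polylogarithmic factor of optimal.
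\end{abstract}

\section{Introduction}

Compressed sensing \cite{CT,Don} asks for a sparse solution of an underdetermined system
\begin{equation}\label{eq:sys}
y=Ax,
\end{equation}
where $A$ is a real or complex $M\times N$ matrix of rank $M<N$. Finding the sparsest solution is NP-hard in general. The practical methods fall mainly into two families, convex relaxations and greedy iterations.

For the basic convex relaxation, basis pursuit (BP),
\begin{equation}\label{eq:bp}
\min_x\|x\|_1\quad\text{subject to}\quad y=Ax,
\end{equation}
the exact condition for success is known. BP recovers all $t$-sparse signals if and only if $A$ has the null space property (NSP) of order $t$ \cite{CDD,FR}. Iteratively reweighted least squares, which changes its weights at every step, also succeeds under a null space property \cite{DDFG}.

The theory of greedy iterations is less complete. Iterative hard thresholding \cite{BD}, hard thresholding pursuit and its graded version \cite{Fou,BFH}, and orthogonal matching pursuit \cite{Zha} are analyzed through the restricted isometry property (RIP). Retaining more indices than the signal has allows a larger restricted condition number \cite{JTK}, but the required support size grows with that number. These hypotheses are much stronger than the NSP. Cahill, Chen and Wang \cite{CCW} constructed matrices with the NSP whose null space is not that of any good RIP matrix. Guruswami, Manohar and Mosheiff \cite{GMM} showed that the kernels of sparse random matrices contain vectors that are almost sparse in $\ell_2$. Such matrices have combinatorial decoders of their own \cite{JXHC}, but lie outside the RIP theory at linear sparsity.

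Null space tuning (NST), due to Li, Liu and Mi \cite{LLM}, is a natural place to try to close this gap, because its main step depends on the system only through its solution set. It alternates a projection onto that set with hard thresholding (HT) and a feedback (FB) of the discarded entries. Han, Li and Song \cite{HLS} let the number of retained indices be a function $f(k)$ of the iteration count, so that the sparsity need not be known. Algorithm 1 states these iterations for a system $\tilde y=Bu$ equivalent to (\ref{eq:sys}).

\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1}\quad Thresholding with support schedule $f$\\
\hline
{\bf Input:} $B$, $\tilde y$, $f$, a step $\mu>0$, an $f(0)$-sparse vector $u^0$;\\
{\bf For} $k=1,2,\dots$ {\bf do}\\
\qquad $v^k=u^{k-1}+\mu B^*(\tilde y-Bu^{k-1})$;\\
\qquad $T_k=$ indices of $f(k)$ largest entries of $v^k$ in modulus;\\
\qquad without feedback: $u^k=v^k_{T_k}$;\\
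\qquad with feedback: $u^k_{T_k}=v^k_{T_k}+B_{T_k}^\dagger(\tilde y-B_{T_k}v^k_{T_k})$, \ $u^k_{T_k^c}=0$.\\
\hline
\end{tabular}
\end{center}

Ties are broken arbitrarily. The feedback produces a least squares solution on $T_k$. When $BB^*=I$ and $\mu=1$, the version with feedback is the algorithm AdptNST+HT+$f$-FB of \cite{HLS}. The version without feedback is then the method of alternating projections, whose global convergence was proved by Hesse, Luke and Neumann \cite{HLN} under a restricted isometry condition. The convergence theorems in \cite{LLM,HLS} likewise assume small restricted isometry constants, both for $A$ and for $(AA^*)^{-1/2}A$.

This article asks whether the success of BP, and nothing else, forces the success of these iterations. There are three main results. Write $\kappa=N/t$.

\begin{enumerate}
\item If BP recovers all $t$-sparse signals, then after one diagonal rescaling, which does not depend on the signal, NST recovers every $s$-sparse signal as soon as
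\[
\exp(C\log^2\kappa)\,s\le f(k)\le t/2
\]
(Theorem \ref{thm:main}). In particular, whenever BP handles a linear number of nonzero entries, so does hard thresholding. The rescaling cannot be omitted (Remark \ref{rem:need}), and no choice of row operations and column scaling reduces the theorem to the RIP (Remark \ref{rem:norip}).
\item The quasi-polynomial loss is necessary. There are matrices with the NSP of order $t$ for which, whatever the rescaling and the support size, NST has false fixed points at sparsity $N\exp(-c\log^2\kappa)$ (Theorem \ref{thm:lower}).
\item The first result has content when $t\ge N\exp(-c\sqrt{\log N})$. For any $t$, suppose instead that $\ker A$ has the width property of order $t$, which is necessary for $\ell_2/\ell_1$ instance optimality of any decoder. Then Algorithm 1, with growing supports and a preconditioner computable in polynomial time, is instance optimal up to sparsity $ct^2/M$ (Theorem \ref{thm:width}).
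\end{enumerate}

The first result rests on a self-improvement of the NSP. Outside a small set of coordinates, the NSP at the single scale $t$ forces the $\ell_1$ mass of the $k$ largest entries of a null vector to decay like a power of $k/t$. The proof adapts the exhaustion argument with random signs behind the change of density theorems of Nikishin and Rosenthal \cite{Nik,Ros}. It then iterates over scales in the spirit of Gehring's lemma \cite{Geh}. The lower bound uses the matrices of \cite{GMM} and a variant of their compressible null vectors. For an earlier analysis of thresholding through its fixed points, see \cite{CaT}. The third result combines John's ellipsoid with the residual decrease argument familiar from matching pursuit \cite{Zha,LT}.

The notation is as follows. The vector $z_T$ agrees with $z$ on $T$ and vanishes on the complement $T^c$, and is identified with its restriction to $T$ when convenient. The matrix $B_T$ consists of the columns indexed by $T$, and $B_T^\dagger$ is its pseudoinverse. If $z_1^*\ge z_2^*\ge\cdots$ are the moduli of the entries of $z$, put
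\[
h_k(z)=\sum_{i\le k}z_i^*,\qquad \tau_k(z)=\Big(\sum_{i>k}(z_i^*)^2\Big)^{1/2},\qquad \sigma_k(z)_1=\sum_{i>k}z_i^*.
\]
The residual of Algorithm 1 is $r^k=\tilde y-Bu^k$. The letters $c$ and $C$ denote positive absolute constants.

\section{Main results}

\subsection{Properties implied by the NSP}

\begin{definition}
\cite{CDD,FR} The matrix $A$ has the NSP of order $t$ if $\|z_U\|_1<\|z_{U^c}\|_1$ for all nonzero $z\in\ker A$ and all $|U|\le t$.
\end{definition}

\begin{definition}
For a positive diagonal matrix $D$, the Parseval form of the rescaled system is
\[
B=(AD^2A^*)^{-1/2}AD,\qquad \tilde y=(AD^2A^*)^{-1/2}y .
\]
\end{definition}

Thus $BB^*=I$ and $\ker B=D^{-1}\ker A$. The equation $y=Ax+e$ becomes $\tilde y=BD^{-1}x+\eta$, where $\eta=(AD^2A^*)^{-1/2}e$.

In this subsection $A$ has the NSP of order $t$, and $\kappa=N/t$. Since $\ker A\ne\{0\}$, we have $\kappa>2$. The first lemma gives a version of the NSP at every smaller scale.

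\begin{lemma}\label{lem:local}
There is a set $E$ with $|E|<t/4$ such that, for every $z\in\ker A$, the vector $w=z_{E^c}$ satisfies
\begin{equation}\label{eq:local}
h_k(w)\le 3\max\big\{h_m(w)-h_k(w),\ \sqrt{\kappa k}\,\tau_m(w)\big\}
\end{equation}
for all integers $1\le k\le 3t/4$ and $k\le m\le N$.
\end{lemma}

\begin{proof}
Let $E_0=\emptyset$. Suppose that $|E_{\ell-1}|<t/4$, and that (\ref{eq:local}) fails for $E=E_{\ell-1}$ at some $z^\ell\in\ker A$ and some $k=k_\ell$, $m=m_\ell$. Let $U_\ell\subset E_{\ell-1}^c$ index the $k_\ell$ largest entries of $z^\ell$ outside $E_{\ell-1}$, and set $E_\ell=E_{\ell-1}\cup U_\ell$. Scale $z^\ell$ so that $\|z^\ell_{U_\ell}\|_1=k_\ell$. The failure of (\ref{eq:local}) gives a splitting
\[
z^\ell_{E_\ell^c}=a^\ell+b^\ell,\qquad \|a^\ell\|_1<\frac{k_\ell}{3},\qquad \|b^\ell\|_2^2<\frac{k_\ell}{9\kappa}.
\]
The sets $E_\ell$ increase strictly, so it suffices to show that their size never reaches $t/4$.

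Suppose that it first does so at step $j$. Then $p=|E_j|=\sum_{\ell\le j}k_\ell$ lies in $[t/4,t]$. Let $z=\sum_{\ell\le j}\epsilon_\ell z^\ell$ with independent uniform signs $\epsilon_\ell$. For $i\in U_\ell$ we have $\mathbb E|z_i|\ge|\mathbb E\,\epsilon_\ell z_i|=|z_i^\ell|$. Hence $\mathbb E\|z_{E_j}\|_1\ge p$. On the other hand, $E_j^c\subset E_\ell^c$ for every $\ell\le j$, so
\[
\mathbb E\|z_{E_j^c}\|_1\le\sum_\ell\|a^\ell\|_1+\sqrt N\Big(\sum_\ell\|b^\ell\|_2^2\Big)^{1/2}<\frac p3+\frac{\sqrt{tp}}3\le p .
\]
This contradicts the NSP.
\end{proof}

Iterating (\ref{eq:local}) over scales gives a power law.

\begin{lemma}\label{lem:power}
Let $E$ be as in Lemma \ref{lem:local}. Let $D$ be diagonal, with $D_{ii}=N$ for $i\in E$ and $D_{ii}=1$ otherwise, and put $\Lambda=\lceil48\kappa\rceil$. If $s\ge1$, $J\ge0$ and $m$ are integers with $\Lambda^Js\le m\le3t/4$, then
\[
h_s(z)\le6\,(3/4)^J\sqrt{\kappa m}\,\tau_m(z)\qquad\text{for all }z\in\ker(AD).
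\]
\end{lemma}

\begin{proof}
The vector $w=z_{E^c}=(Dz)_{E^c}$ satisfies (\ref{eq:local}). Put $q=3/4$ and $Y=3\sqrt{\kappa m}\,\tau_m(w)$. Let $k_j=\Lambda^js$ for $0\le j\le J$, let $k_{J+1}=m$, and write $H_j=h_{k_j}(w)$. We prove by downward induction that
\begin{equation}\label{eq:ind}
H_j\le q^{J-j}Y,\qquad 0\le j\le J+1 .
\end{equation}
Taking $k=m$ in (\ref{eq:local}) gives $H_J\le H_{J+1}\le Y$, which settles $j=J$ and $j=J+1$.

For $j<J$, apply (\ref{eq:local}) to the pair $(k_j,k_{j+1})$. If the first term attains the maximum, then $H_j\le qH_{j+1}$, and (\ref{eq:ind}) follows. Otherwise $H_j^2\le9\kappa k_j\tau_{k_{j+1}}(w)^2$. The entries of $w$ with rank in $(k_i,k_{i+1}]$ have modulus at most $H_i/k_i$, and their moduli sum to at most $H_{i+1}$. Therefore
\begin{align*}
H_j^2&\le9\kappa k_j\Big(\tau_m(w)^2+\sum_{i=j+1}^J\frac{H_iH_{i+1}}{k_i}\Big)\\
&\le Y^2\Lambda^{j-J}+9\kappa Y^2\sum_{i=j+1}^J\Lambda^{j-i}q^{2(J-i)-1}\\
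&\le q^{2(J-j)}Y^2\Big((q^2\Lambda)^{j-J}+12\kappa\sum_{l\ge1}(q^2\Lambda)^{-l}\Big).
\end{align*}
Since $q^2\Lambda\ge27\kappa$, the last bracket is at most $\frac1{27}+\frac{12}{26}<1$. This proves (\ref{eq:ind}).

Finally, the NSP applied to $Dz$ gives $N\|z_E\|_1\le\|w\|_1\le Nh_s(w)$. Hence $h_s(z)\le2h_s(w)\le2q^JY$. Since $\tau_m(w)\le\tau_m(z)$, the lemma follows.
\end{proof}

\subsection{Convergence analysis}

The next lemma replaces the usual RIP estimates by a condition on null vectors alone.

\begin{lemma}\label{lem:step}
Let $BB^*=I$, $n>s\ge1$ and $m=n+s\le N$. Suppose that $\alpha\ge\sqrt m$ and $\beta\ge\sqrt s$ satisfy $\alpha\beta\le(n-s)/2$ and
\begin{equation}\label{eq:tnsp}
h_m(z)\le\alpha\,\tau_m(z),\qquad h_s(z)\le\beta\,\tau_m(z)\qquad\text{for all }z\in\ker B .
\end{equation}
Let $\tilde y=Bx+\eta$, where $x$ is $s$-sparse. For an $n$-sparse vector $u$, put $g=B^*(\tilde y-Bu)$ and $v=u+g$. Then
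\begin{equation}\label{eq:err}
\|x-u\|_1\le2\alpha\,(\|g\|_2+\|\eta\|_2).
\end{equation}
Moreover, if $\|g\|_2\ge12\|\eta\|_2$, then
\begin{equation}\label{eq:contr}
\tau_n(v)^2\le\Big(1-\frac1{64\alpha^2}\Big)\|g\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\supp x$, choose $T\supset\supp u$ with $|T|=n$, and let $R=(S\cup T)^c$. Put $p=B^*\eta$ and $\varepsilon=\|p\|_2=\|\eta\|_2$. Since $Bv=\tilde y$, the vector $z=x+p-v$ lies in $\ker B$. With $\rho=\|z_R\|_2\ge\tau_m(z)$, condition (\ref{eq:tnsp}) gives
\[
\|z_{S\cup T}\|_1\le\alpha\rho,\qquad\|z_S\|_1\le\beta\rho .
\]
We have $g_R=p_R-z_R$, so $\rho\le\|g\|_2+\varepsilon$. The vector $x-u=z+g-p$ is supported on $S\cup T$. Hence $\|x-u\|_1\le\alpha\rho+\sqrt m(\|g\|_2+\varepsilon)$, which proves (\ref{eq:err}).

Now let $\Delta=\|g\|_2^2-\tau_n(v)^2$ and $\theta=\min_{j\in T}|v_j|$. Note that $v=g$ on $T^c$. Keeping the $n$ largest entries of $v$ is at least as good as keeping $T$. It is also at least as good as exchanging the smallest entry in $T$ for the largest one outside $T$. Thus
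\[
\Delta\ge\|g_T\|_2^2+\max\{0,\|g_{T^c}\|_\infty^2-\theta^2\},
\]
and consequently
\begin{equation}\label{eq:swap}
\|g_T\|_2\le\sqrt\Delta,\qquad\|g_{T^c}\|_\infty\le\theta+\sqrt\Delta .
\end{equation}
On $T\setminus S$ we have $v=p-z$. Therefore $(n-s)\theta\le\alpha\rho+\sqrt n\,\varepsilon\le\alpha(\rho+\varepsilon)$, and so
\begin{equation}\label{eq:theta}
\beta\theta\le(\rho+\varepsilon)/2 .
\end{equation}

The vector $g$ is orthogonal to $\ker B$. Expanding $\langle g,z\rangle=0$ and using (\ref{eq:swap}) and (\ref{eq:theta}), we obtain
\begin{align*}
\rho^2&=\langle p_R,z_R\rangle+\langle g_{S\cup T},z_{S\cup T}\rangle\\
&\le\varepsilon\rho+\sqrt\Delta\,\|z_{S\cup T}\|_1+\theta\|z_S\|_1
\le\rho\Big(\varepsilon+\alpha\sqrt\Delta+\frac{\rho+\varepsilon}2\Big).
\end{align*}
Hence $\rho\le2\alpha\sqrt\Delta+3\varepsilon$. Also $\alpha\beta\le\alpha^2/2$, so $\alpha\ge2\beta\ge1+\sqrt s$. Splitting $g$ over $T$, $S\setminus T$ and $R$ gives
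\[
\|g\|_2\le\sqrt\Delta+\sqrt s\,(\theta+\sqrt\Delta)+\rho+\varepsilon
\le\alpha\sqrt\Delta+\tfrac32(\rho+\varepsilon)\le4\alpha\sqrt\Delta+6\varepsilon .
\]
If $\|g\|_2\ge12\varepsilon$, then $\|g\|_2\le8\alpha\sqrt\Delta$, which is (\ref{eq:contr}).
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that BP recovers every $t$-sparse signal from its image under $A$. Put $\kappa=N/t$ and
\[
L=\lceil48\kappa\rceil^{\lceil\log_{4/3}(144\kappa)\rceil}\le\exp(C\log^2\kappa).
\]
There is a diagonal matrix $D$, depending only on $A$ and $t$, with fewer than $t/4$ diagonal entries equal to $N$ and the others equal to $1$, for which the following holds.

Let $y=Ax+e$, where $x$ is $s$-sparse. Let $f$ be nondecreasing, with $f\le t/2$ and $f(k_0)\ge Ls$. Run Algorithm 1, with or without feedback, on the Parseval form, with $\mu=1$ and any $f(0)$-sparse $u^0$. Then, for all $k\ge k_0$,
\[
\|D^{-1}x-u^k\|_1\le14\sqrt{\kappa f(k)}\left(\exp\Big(-\frac{k-k_0}{6144\,\kappa f(k)}\Big)\|r^0\|_2+13\,\|(AA^*)^{-1/2}e\|_2\right).
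\]
If $e=0$, then $Du^k\to x$ linearly, and with feedback $Du^k=x$ after finitely many steps.
\end{theorem}

\begin{proof}
Take $D$ from Lemma \ref{lem:power}, and let $J=\lceil\log_{4/3}(144\kappa)\rceil$, so that $L=\Lambda^J$. For $Ls\le n\le t/2$, set
\[
m=n+s,\qquad\alpha=6\sqrt{\kappa m},\qquad\beta=\frac{n-s}{2\alpha}.
\]
Since $n\ge3s$, we have $m\le4n/3\le3t/4$ and $\beta\ge m/(4\alpha)=\alpha/(144\kappa)$. It follows that $\beta\ge(3/4)^J\alpha$. It also follows that $\beta^2\ge m/(576\kappa)\ge s$, because $L\ge\Lambda^2\ge576\kappa$. Lemma \ref{lem:power}, applied with $(m,0)$ and with $(s,J)$ as its parameters $(s,J)$, gives the two inequalities in (\ref{eq:tnsp}). So Lemma \ref{lem:step} applies to the signal $D^{-1}x$, and
\[
64\alpha^2\le3072\,\kappa n,\qquad2\alpha\le14\sqrt{\kappa n}.
\]

We have $Bv^k=\tilde y$ and $\|B\|_2=1$, and the feedback cannot increase the residual. Since $u^{k-1}$ is $f(k)$-sparse,
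\[
\|r^k\|_2\le\tau_{f(k)}(v^k)\le\|v^k-u^{k-1}\|_2=\|r^{k-1}\|_2 .
\]
For $k>k_0$, inequality (\ref{eq:contr}) with $n=f(k)$ improves this to
\begin{equation}\label{eq:rate}
\|r^k\|_2^2\le\Big(1-\frac1{3072\,\kappa f(k)}\Big)\|r^{k-1}\|_2^2
\end{equation}
whenever $\|r^{k-1}\|_2\ge12\|\eta\|_2$. Therefore
\[
\|r^k\|_2\le\max\Big\{\exp\Big(-\frac{k-k_0}{6144\,\kappa f(k)}\Big)\|r^0\|_2,\ 12\|\eta\|_2\Big\}.
\]
Since $D\succeq I$, we have $\|\eta\|_2\le\|(AA^*)^{-1/2}e\|_2$. The error bound now follows from (\ref{eq:err}) with $u=u^k$.

If $e=0$, convergence implies that $\supp x\subset T_k$ for all large $k$. The feedback then gives $r^k=0$, and (\ref{eq:err}) gives $u^k=D^{-1}x$.
\end{proof}

In particular, the quadratic schedule favored in \cite{HLS}, capped at $\lfloor t/2\rfloor$, recovers all signals of sparsity at most $t/(2L)$ without knowledge of $s$.

\begin{remark}\label{rem:learn}
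Theorem \ref{thm:main} does not compute $D$ from $A$ in polynomial time, but $D$ can be learned while decoding. Start with $E=\emptyset$, and consider noiseless instances with $Ls\le f(k)\le t/2$. If a step violates (\ref{eq:rate}), solve BP for that instance to obtain $x$. The proof of (\ref{eq:rate}) uses (\ref{eq:local}) only for the null vector $x-Dv^k$, so this vector violates (\ref{eq:local}). Sorting it locates the violation, and $E$ can be enlarged as in Lemma \ref{lem:local}. By the proof of that lemma, this happens fewer than $t/4$ times over an arbitrarily long sequence of signals.
\end{remark}

\begin{remark}
For some explicit matrices one can take $D=I$. For each fixed $a\in(0,1)$, Corollary 6 of \cite{GMM} constructs in deterministic polynomial time matrices with $M\le aN$ whose null vectors satisfy $\|z\|_p\le K N^{1/p-1}\|z\|_1$. Here $p>1$ and $K$ do not depend on $N$. H\"older's inequality gives $h_k(z)\le K(k/N)^{1-1/p}\|z\|_1$. If $m/N$ is a small constant, then $h_m(z)\le\|z\|_1/2\le\sqrt N\tau_m(z)$. So Lemma \ref{lem:step} applies with $\alpha=\sqrt N$ and $\beta=\max\{\sqrt s,\,2K(s/N)^{1-1/p}\sqrt N\}$, provided that $s/N$ is a sufficiently small constant. Thus NST on the Parseval form of these explicit matrices recovers all signals of a sparsity proportional to $N$. Explicit RIP matrices of linear order are not known; see \cite{KM} for order $M^{2/3-o(1)}$.
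\end{remark}

\subsection{Growing supports under the width property}

In this subsection $A$ is real, and $N/M$ may be arbitrarily large.

\begin{definition}
\cite{KT} The matrix $A$ has the width property of order $t>0$ if $\|z\|_2\le\|z\|_1/\sqrt t$ for all $z\in\ker A$.
\end{definition}

Suppose that some map $\mathcal D$, efficient or not, satisfies $\|x-\mathcal D(Ax)\|_2\le K\sigma_{s_0}(x)_1/\sqrt{s_0}$ for all $x$. Then $\mathcal D(0)=0$, and taking $x\in\ker A$ gives the width property of order $s_0/K^2$.

We use approximate John weights. These form a diagonal matrix $W$ such that
\begin{equation}\label{eq:john}
0\preceq W\preceq2I,\qquad\operatorname{tr}W\le2M,\qquad a_j^*(AWA^*)^{-1}a_j\le1
\end{equation}
for every column $a_j$ of $A$. Such a matrix can be computed in $O(NM^2\log(2N/M))$ operations, by doubling the weights of \cite[Lemma 3.1 and Theorems 3.2, 3.3]{CCLY}. Put
\begin{equation}\label{eq:johnB}
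B=(AWA^*)^{-1/2}A,\qquad\tilde y=(AWA^*)^{-1/2}y,\qquad0<\mu\le\frac1{2\|B\|_2^2}.
\end{equation}
The columns of $B$ have norm at most $1$, and $BWB^*=I$.

\begin{lemma}\label{lem:robust}
If $A$ has the width property of order $t$, then every $w\in\mathbb R^N$ satisfies
\[
\|w\|_2\le\|w\|_1/\sqrt t+4\sqrt{M/t}\,\|Bw\|_2 .
\]
\end{lemma}

\begin{proof}
Let $p=WB^*Bw$. Then $w-p\in\ker A$. Since $W^{1/2}B^*$ is an isometry, (\ref{eq:john}) gives $\|p\|_1\le\sqrt{2M}\|Bw\|_2$ and $\|p\|_2\le\sqrt2\|Bw\|_2$. Hence
\[
\|w\|_2\le\|w-p\|_1/\sqrt t+\|p\|_2\le\|w\|_1/\sqrt t+\big(\sqrt{2M/t}+\sqrt2\big)\|Bw\|_2 .
\]
The kernel contains a nonzero $(M+1)$-sparse vector, so $t\le M+1\le2M$. The bound follows.
\end{proof}

\begin{lemma}\label{lem:descent}
Run Algorithm 1 with feedback on (\ref{eq:johnB}), where $f$ is strictly increasing and $f(0)=0$. Then
\[
\|r^{k+1}\|_2^2\le\|r^k\|_2^2-\tfrac12\|B^*r^k\|_\infty^2 .
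\]
\end{lemma}

\begin{proof}
Set $T_0=\emptyset$. The vector $g=B^*r^k$ vanishes on $T_k$. Let $I=T_{k+1}\setminus T_k$ and $O=T_k\setminus T_{k+1}$, so that $|I|>|O|$. By the selection rule, $I$ contains an index $j$ with $|g_j|=\|g\|_\infty$, and $|u_i^k|\le\mu|g_l|$ for all $i\in O$ and $l\in I$. Put $I'=I\setminus\{j\}$ and $p=\mu g_{I'}-u^k_O$. Then
\[
2\|Bp\|_2^2\le\|p\|_2^2/\mu\le2\mu\|g_{I'}\|_2^2 .
\]
The vector $u^k+p+\frac12g_{\{j\}}$ is supported on $T_{k+1}$. Comparing it with the least squares solution gives
\[
\|r^{k+1}\|_2^2\le\|r^k\|_2^2-2\mu\|g_{I'}\|_2^2-g_j^2+2\|Bp\|_2^2+\tfrac12g_j^2\le\|r^k\|_2^2-\tfrac12g_j^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:width}
Let $A$ have the width property of order $t$, and let $y=Ax$ for an arbitrary $x\in\mathbb R^N$. Run Algorithm 1 as in Lemma \ref{lem:descent}. If $s\ge1$, $K\ge2^{16}sM/t$ and $f(K)\le t/8$, then
\[
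\|x-u^K\|_2\le\frac{2\,\sigma_s(x)_1}{\sqrt s}.
\]
In particular, $f(k)=k$ recovers exactly all signals of sparsity at most $ct^2/M$.
\end{theorem}

\begin{proof}
Let $S$ index the nonzero entries among the $s$ largest entries of $x$. Put $\sigma=\sigma_s(x)_1$, $\nu=M/t\ge1/2$ and $\varepsilon_k=16\sqrt\nu\,\|r^k\|_2$. Since $s\le K\le f(K)\le t/8$, we have $|S\cup T_k|\le t/4$ for $k\le K$. Hence $\|x-u^k\|_1\le\frac12\sqrt t\,\|x-u^k\|_2+\sigma$, and Lemma \ref{lem:robust} yields
\begin{equation}\label{eq:werr}
\|x-u^k\|_2\le\varepsilon_k/2+\sigma/\sqrt s .
\end{equation}
It suffices to show that $\varepsilon_K\le2\sigma/\sqrt s$. Suppose not. Since $\varepsilon_k$ is nonincreasing, we then have $\varepsilon_k>2\sigma/\sqrt s$ and $\|x-u^k\|_2\le\varepsilon_k$ for all $k\le K$.

For $\ell\in\mathbb Z$, let $R_\ell=\max\{\|x_U\|_1:U\subset S,\ \|x_U\|_2\le2^\ell\}$, attained at $U_\ell$. Let $m_\ell=|U_\ell\setminus\bigcup_{j<\ell}U_j|$. Then $\sum_\ell m_\ell\le s$ and $R_\ell\le\sum_{j\le\ell}2^j\sqrt{m_j}$. Young's convolution inequality gives
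\begin{equation}\label{eq:young}
\sum_\ell4^{-\ell}R_\ell^2\le4s .
\end{equation}

Consider the indices $0\le k<K$ with $2^{\ell-1}<\varepsilon_k\le2^\ell$. For each of them $\|x_{S\setminus T_k}\|_2\le2^\ell$, so
\[
\|r^k\|_2^2=\langle B^*r^k,x_{T_k^c}\rangle\le\|B^*r^k\|_\infty(R_\ell+\sigma).
\]
By Lemma \ref{lem:descent}, each such step lowers the squared residual by at least
\[
\frac1{2(R_\ell+\sigma)^2}\Big(\frac{4^{\ell-1}}{256\nu}\Big)^2 .
\]
Together these steps lower it by at most $4^\ell/(256\nu)$. Their number is therefore at most $2^{13}\nu\,4^{-\ell}(R_\ell+\sigma)^2$.

Only levels with $2^\ell>2\sigma/\sqrt s$ occur, and over these levels $\sum4^{-\ell}\sigma^2\le s/3$. Summing and using (\ref{eq:young}), we get
\[
K\le2^{13}\nu s\,(2+1/\sqrt3)^2<2^{16}\nu s,
\]
a contradiction.
\end{proof}

If $M\le t\log^aN$, the guarantee holds up to sparsity $ct/\log^aN$. We do not know whether the loss $M/t$ is necessary for this algorithm.

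\section{Extremal examples}

This section shows that Theorem \ref{thm:main} is sharp. All matrices are real, $B$ is the Parseval form of a rescaled system, $\mu=1$, and $f$ is a constant $n$. The standard basis vectors are denoted by $e_i$.

Call an $n$-sparse vector $u\ne x$ a \emph{false fixed point} for $x$ if keeping $n$ largest entries of $u+B^*B(x-u)$ returns $u$, however ties are broken. In that case $B^*B(x-u)$ vanishes on the retained set, so the feedback is zero. Both versions of Algorithm 1, with data $Bx$, then stay at $u$ forever.

\subsection{Sparse random matrices}

Fix $d=288$. We use the following consequence of \cite[Theorem 2, and Corollary 5 with $p=1$, $\varepsilon=1/4$]{GMM}. There are absolute constants $c_0>0$ and $C_0\ge1$ with this property. For each integer $r>d$ and all large multiples $N$ of $r$, there is a $(dN/r)\times N$ matrix $A$ with entries in $\{0,\pm1\}$, having $d$ nonzero entries in each column and $r$ in each row, such that
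\begin{equation}\label{eq:gmm}
\|AA^*-rI\|_2\le C_0\sqrt r,\qquad\|Aw\|_1\ge\tfrac34d\,\|w\|_1\quad\text{for all $m_0$-sparse }w,
\end{equation}
where $m_0=\lfloor c_0N/r^2\rfloor$.

\begin{lemma}\label{lem:gmm}
If $r$ is sufficiently large, such a matrix has the following properties.
\begin{enumerate}
\item[(a)] It has the NSP of every order $t\le N/r^4$.
\item[(b)] Its row space contains no nonzero $2$-sparse vector.
\item[(c)] For each $i$ there is $w\in\ker A$ with $w_i\ge1/2$ and
\[
\tau_{(dr)^k}(w)^2\le\frac{2d}r\Big(\frac{C_0^2}r\Big)^k\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0\ne z\in\ker A$, and let $S\subset U$ index its $t$ and $m_0$ largest entries. At most $dt$ rows meet the columns in $S$. On those rows the entries of $Az_U=-Az_{U^c}$ have modulus at most $r\|z\|_1/m_0$. On the other rows $Az_U=Az_{U\setminus S}$. By (\ref{eq:gmm}),
\[
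\tfrac34d\,\|z_U\|_1\le dtr\|z\|_1/m_0+d\,(\|z_U\|_1-\|z_S\|_1).
\]
Thus $\|z_S\|_1\le(\frac14+tr/m_0)\|z\|_1<\frac12\|z\|_1$ for large $r$. This proves (a).

Let $Q=A^*(AA^*)^{-1}A$. For large $r$ we have $Q_{ii}\le2d/r<1/2$. A unit vector $p$ in the row space satisfies $p_i^2\le Q_{ii}$ for all $i$, which proves (b).

For (c), take $w=(I-Q)e_i$, so that $w_i\ge1/2$. The matrix $\Phi=I-A^*A/r$ fixes $\ker A$, and its restriction to the row space has norm at most $C_0/\sqrt r$. Hence
\[
\|\Phi^ke_i-w\|_2^2=\|\Phi^kQe_i\|_2^2\le(C_0^2/r)^kQ_{ii}.
\]
Each column of $\Phi$ has at most $dr$ nonzero entries, so $\Phi^ke_i$ is $(dr)^k$-sparse.
\end{proof}

\subsection{False fixed points for every rescaling and every support size}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every sufficiently large integer $\kappa$ and infinitely many $N$, there is a matrix $A$ with $N$ columns such that
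\begin{enumerate}
\item[(i)] BP recovers all $(N/\kappa)$-sparse signals;
\item[(ii)] with $s=\lceil N\exp(-c\log^2\kappa)\rceil$, for every positive diagonal matrix $D$ and every support size $s\le n\le N$, some $s$-sparse signal has a false fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=\lfloor\kappa^{1/4}\rfloor$, let $N$ be a large multiple of $\kappa r$, and take $A$ as above. Lemma \ref{lem:gmm}(a) gives (i).

Let $k$ be the largest integer with $16d(dC_0^2)^k\le r$, and put $b=(dr)^k$. Since $k$ is of order $\log r$, we have $b\ge2\exp(c\log^2\kappa)$ for a suitable $c$. Put $P=\lfloor N/b\rfloor+1$. For large $N$ we have $s\ge P+b$.

Fix $D$ and $n$, and order the coordinates so that $D_{11}\le D_{22}\le\cdots$. Write $S_p=\{1,\dots,p\}$. For each $i$, take $w$ from Lemma \ref{lem:gmm}(c) and set $w^i=(2b/w_i)D_{ii}D^{-1}w\in\ker B$. Since $D_{ii}/D_{jj}\le1$ for $j>i$,
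\begin{equation}\label{eq:tree}
w^i_i=2b,\qquad\tau_b\big(w^i_{S_i^c}\big)^2\le16b^2\,\frac{2d}r\Big(\frac{C_0^2}r\Big)^k\le2b .
\end{equation}

Suppose that no $s$-sparse signal has a false fixed point. Then $\ker B$ has no nonzero $(n+s)$-sparse vector. Indeed, such a vector could be written as $x-u$ with $x$ $s$-sparse and $u$ $n$-sparse, and $u$ would be a false fixed point for $x$. Hence, for $0\le p\le P$, the function $\tau_n(z_{S_p^c})$ is positive on the unit sphere of $\ker B$, and the maximum
\[
\psi_p=\max_{z\in\ker B}\Big\{2\|z_{S_p}\|_1-\tau_n(z_{S_p^c})^2\Big\}
\]
is attained. Clearly $\psi_0=0$. We will show that
\begin{equation}\label{eq:psi}
\psi_P\le N,\qquad\psi_{p+1}\ge\psi_p+b\quad(0\le p<P).
\end{equation}
This is impossible, because $Pb>N$.

Fix $p\le P$, write $S=S_p$, and let $z$ be a maximizer. Let $T\subset S^c$ index $n$ largest entries of $z$ outside $S$, and put $R=(S\cup T)^c$. Choose $\xi$ supported on $S$, with entries $\pm1$ there, such that $\langle\xi,z\rangle=\|z_S\|_1$. The quadratic function $z'\mapsto2\langle\xi,z'\rangle-\|z'_R\|_2^2$ is at most the objective defining $\psi_p$, with equality at $z$. So $z$ also maximizes it on $\ker B$, and
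\begin{equation}\label{eq:kkt}
g=\xi-z_R\ \text{ is orthogonal to }\ker B,\qquad\psi_p=\|z_R\|_2^2 .
\end{equation}

Let $F=\{j\in T:|z_j|\le1\}$. We claim that $|F|\ge b$. If $p=0$, then $z=0$ and $|F|=n\ge b$. Let $p\ge1$, and suppose that $|F|<b$.

For $j\in T\setminus F$ and $l\in R$, we have $|z_j|>|z_l|$. Otherwise $j$ and $l$ could be exchanged in the choice of $T$. Subtracting the two versions of (\ref{eq:kkt}) would then put the nonzero vector $z_je_j-z_le_l$ in the row space of $AD$, contrary to Lemma \ref{lem:gmm}(b). Hence $|z_j|>\|g\|_\infty$ for all $j\in T\setminus F$.

With $\lambda$ large, set
\[
x=z_S+\xi+\lambda\mathbf 1_F,\qquad u=-z_T+\lambda\mathbf 1_F .
\]
Then $x$ is $s$-sparse and $x-u=z+g$. By (\ref{eq:kkt}), $B^*B(x-u)=g$, which is nonzero and vanishes on $T$. Moreover $|u_j|>\|g\|_\infty$ for every $j\in T$. Thus $u$ is a false fixed point for $x$. This contradiction proves the claim.

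Since $F$ is nonempty, all entries of $z_R$ have modulus at most $1$. By (\ref{eq:kkt}), $\psi_p\le N$. Removing $b$ elements of $F$ from $T$ also shows that
\[
\tau_{n-b}(z_{S^c})^2\le\tau_n(z_{S^c})^2+b .
\]
For $p<P$, put $S'=S_{p+1}$ and $z^\pm=z\pm w^{p+1}$. By the triangle inequality in each coordinate and (\ref{eq:tree}),
\[
\frac12\sum_\pm\|z^\pm_{S'}\|_1\ge\|z_S\|_1+2b .
\]
Next, discard the indices of the $n-b$ largest entries of $z_{S^c}$ and of the $b$ largest entries of $w^{p+1}_{(S')^c}$. The parallelogram law on the remaining coordinates of $(S')^c$ gives
\[
\frac12\sum_\pm\tau_n\big(z^\pm_{(S')^c}\big)^2\le\tau_{n-b}(z_{S^c})^2+2b\le\tau_n(z_{S^c})^2+3b .
\]
Therefore $\psi_{p+1}\ge\psi_p+4b-3b$. This proves (\ref{eq:psi}) and the theorem.
\end{proof}

\begin{remark}\label{rem:norip}
Theorem \ref{thm:main} gives recovery at linear sparsity for these matrices, although no row operations and column scaling give them the RIP of linear order. Fix $r$ and $a\in(0,1)$, and let $n=\lceil aN\rceil$. Suppose that $GAD$, with $G$ invertible, has restricted isometry constant $\delta_n<1$. Apply Lemma \ref{lem:gmm}(c) at an index $i$ minimizing $D_{ii}$, with the largest $k$ such that $(dr)^k\le n$. This gives a null vector $z=D_{ii}D^{-1}w$ of $GAD$ with $z_i\ge1/2$ and $\tau_n(z)^2\le(C_0^2/r)^k$. Splitting its tail into at most $N/n$ blocks of size at most $n$ yields
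\[
(1-\delta_n)/4\le(1+\delta_n)(N/n)\,\tau_n(z)^2 .
\]
Hence $\delta_n\to1$ as $N\to\infty$, uniformly in $G$ and $D$. For $D=I$ this follows from \cite[Theorem 1]{GMM}.
\end{remark}

\begin{remark}\label{rem:need}
Without rescaling, Theorem \ref{thm:main} fails already for $s=1$. Let $n=N/20$, and let $\ker A$ be spanned by
\[
z=\lambda\,(N/2,\ \underbrace{3,\dots,3}_{T,\ |T|=n},\ \underbrace{1,\dots,1}_{R}),\qquad\lambda=\frac N{2(N-n-1)}>\frac12 .
\]
The $N/10$ largest entries sum to less than $0.8\lambda N$, and the others sum to at least $0.9\lambda N$. So the NSP holds with $t=N/10$, and $n=t/2$. The vector $g=e_1-z_R$ is orthogonal to $z$. For $x=(1+z_1)e_1$ and $u=-z_T$ we have $x-u=z+g$ and $3\lambda>\|g\|_\infty$. Thus $u$ is a false fixed point for $x$ when $D=I$.
\end{remark}

\section{Conclusions}

Up to one rescaling of the columns and an enlargement of the support, null space tuning with hard thresholding needs no hypothesis beyond the one that basis pursuit needs. For large fixed $\kappa$, the NSP of order $N/\kappa$ guarantees global convergence up to sparsity $N\exp(-\Theta(\log^2\kappa))$, and no choice of rescaling and fixed support size improves this order in general. Under the width property, growing supports and John weights give an explicit instance optimal decoder at every undersampling ratio. The numerical constants have not been optimized. It remains open whether the rescaling in Theorem \ref{thm:main} can be computed from $A$ alone in polynomial time, and whether the loss $M/t$ in Theorem \ref{thm:width} can be removed.

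\begin{thebibliography}{99}
\bibitem{BD} T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 27 (2009).
\bibitem{BFH} J.-L. Bouchot, S. Foucart and P. Hitczenko, Hard thresholding pursuit algorithms: number of iterations, \emph{Appl. Comput. Harmon. Anal.} 41 (2016).
\bibitem{CCW} J. Cahill, X. Chen and R. Wang, The gap between the null space property and the restricted isometry property, arXiv:1506.03040.
\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, \emph{IEEE Trans. Inform. Theory} 51 (2005).
\bibitem{CaT} C. Cartis and A. Thompson, A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing, arXiv:1309.5406.
\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, \emph{J. Amer. Math. Soc.} 22 (2009).
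\bibitem{CCLY} M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang, A near-optimal algorithm for approximating the John ellipsoid, COLT 2019, arXiv:1905.11580.
\bibitem{DDFG} I. Daubechies, R. DeVore, M. Fornasier and C. S. G\"unt\"urk, Iteratively reweighted least squares minimization for sparse recovery, \emph{Comm. Pure Appl. Math.} 63 (2010).
\bibitem{Don} D. L. Donoho, Compressed sensing, \emph{IEEE Trans. Inform. Theory} 52 (2006).
\bibitem{Fou} S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, \emph{SIAM J. Numer. Anal.} 49 (2011).
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{Geh} F. W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, \emph{Acta Math.} 130 (1973).
\bibitem{GMM} V. Guruswami, P. Manohar and J. Mosheiff, $\ell_p$-spread and restricted isometry properties of sparse random matrices, arXiv:2108.13578.
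\bibitem{HLS} N. Han, S. Li and Z. Song, Efficient iterative thresholding algorithms with functional feedbacks and convergence analysis, arXiv:2005.06693.
\bibitem{HLN} R. Hesse, D. R. Luke and P. Neumann, Alternating projections and Douglas--Rachford for sparse affine feasibility, arXiv:1307.2009.
\bibitem{JXHC} S. Jafarpour, W. Xu, B. Hassibi and R. Calderbank, Efficient and robust compressed sensing using high-quality expander graphs, arXiv:0806.3802.
\bibitem{JTK} P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, NIPS 2014.
\bibitem{KT} B. S. Kashin and V. N. Temlyakov, A remark on compressed sensing, \emph{Math. Notes} 82 (2007).
\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.
\bibitem{LLM} S. Li, Y. Liu and T. Mi, Fast thresholding algorithms with feedbacks for sparse signal recovery, \emph{Appl. Comput. Harmon. Anal.} 37 (2014).
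\bibitem{LT} E. Livshitz and V. Temlyakov, Sparse approximation and recovery by greedy algorithms, arXiv:1303.3595.
\bibitem{Nik} E. M. Nikishin, Resonance theorems and superlinear operators, \emph{Russian Math. Surveys} 25 (1970).
\bibitem{Ros} H. P. Rosenthal, On subspaces of $L^p$, \emph{Ann. of Math.} 97 (1973).
\bibitem{Zha} T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\end{thebibliography}

\end{document}
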